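\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}

\title{High-SNR Separation Theorems for Ergodic Phase-Incoherent Networks with Arbitrary Nonzero Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless transmission of correlated sources over a Gaussian network with any number of encoders, relays and destinations. The transmitting nodes know every path gain exactly, but not the phases at the destinations. Every transmit antenna reaches every destination antenna with a nonzero gain, the phases have finite differential entropy rate (as in i.i.d.\ phase fading), and the destinations give no feedback. We prove an outer bound that holds for all such gains and all codes. Under i.i.d.\ uniform phases, with $N\ge2$ antennas at each destination, the bound is tight to first order in $\log\mathrm{SNR}$, and is attained by Slepian--Wolf coding followed by independent Gaussian codebooks. This is a first-order form of a conjecture of Saffar, Alian and Mitran, with no strong-interference or relay-gain conditions. We also obtain the degrees-of-freedom region of the $K$-user phase-fading broadcast channel whose receivers have at least two antennas each. With single-antenna destinations the total number of degrees of freedom is at most $3/2$, however large the network, and this constant is best possible. The channel matrices have no density, so the known converses for finite-precision channel knowledge do not apply. We replace them by a projection inequality, proved from the submodularity of entropy.
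\end{abstract}

\section{Introduction}

Path gains in a wireless network change slowly and are easy to report to a transmitter. Phases change quickly and are not. It is therefore natural to ask what correlation and cooperation among transmitters are worth when the gains are known and the phases are not.

In general, separate source and channel coding is suboptimal for correlated sources \cite{CES}. Phase fading can change this, because it makes independent Gaussian inputs optimal across every cut \cite{KGG}. Separation was shown to be optimal for the phase-incoherent multiple access channel in \cite{AKC}, and for multiple access relay channels with strong source--relay links in \cite{MDG}. Saffar, Alian and Mitran \cite{SAM} added cooperating encoders, interference channels and interference relay channels, with either non-ergodic or ergodic phases. Their theorems need conditions on the gains, including an exact equality of two gain ratios for the interference relay channel. They conjectured that separation is optimal for all gains.

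With several destinations, the conjecture is not settled by cut-set arguments even to first order in $\log P$, where $P$ is the power. The gain conditions in \cite{SAM} ensure that nothing is lost when each destination decodes every source. Without them, one must exclude zero forcing and interference alignment. When the phases are known, these give a number of degrees of freedom (DoF) proportional to the number of users \cite{CJ}. Alignment also survives uncertainty over finitely many generic channel states \cite{GJW,MA}.

Two kinds of converse are available. The first assumes that the channel directions of different destinations are statistically alike, as in isotropic fading \cite{VV}. The second is the aligned image sets method of Davoodi and Jafar \cite{DJ,DJ2}, which settled a conjecture of Lapidoth, Shamai and Wigger \cite{LSW} for channel coefficients with bounded densities. Phase fading satisfies neither hypothesis. The gains distinguish the destinations, and each channel matrix lies on a torus of half the ambient real dimension. Two inputs at distance $\sqrt P$ can then be confused by an $N$-antenna destination with probability of order $P^{-N/2}$, instead of $P^{-N}$.

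We prove the following for fully connected networks without destination feedback. The first result needs only that the phases have finite differential entropy rate. The tightness statements are for constant gains and i.i.d.\ uniform phases.
\begin{itemize}
\item There is a time-sharing outer bound in which a destination with $N\ge2$ antennas counts for at most $N$ DoF, and a single-antenna destination for at most $3/2$. The constant $3/2$ cannot be lowered (Theorem~\ref{T1}).
\item In interference relay networks with $N\ge2$ antennas per destination, separation is optimal to first order, for all gains and all memoryless finite-alphabet sources. For $N=1$ it is optimal to within a factor $3/2$ (Theorem~\ref{T2}).
\item In broadcast networks whose destinations have at least two antennas each, not necessarily equally many, the outer bound is tight to first order and is attained by separation (Theorem~\ref{T3}).
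\end{itemize}
These results concern the coefficient of $\log P$. They do not give exact optimality at finite power, and they do not cover phases that stay fixed over the block.

Our key lemma is a restricted projection theorem. The closest result of this type that we know is that of Gan, Guo and Wang \cite{GGW}, which treats projections attached to a nondegenerate curve by means of decoupling. Our proof borrows the scale-by-scale use of entropy from Hochman and Shmerkin \cite{HS}. Anisotropic boxes and submodularity are also central to the multislicing method of B\'enard and He \cite{BH}. Lemma~\ref{Lgrowth} is a Fourier energy estimate in the style of Kaufman \cite{Kau} and Oberlin \cite{Ob}, and the passage to a quantized noiseless channel follows \cite{DJ}. Apart from textbook coding theorems and the cut-set bound, everything we use is proved below.

Section~\ref{Smodel} gives the model and states the key lemma, which is proved in Section~\ref{Skey}. Section~\ref{Souter} derives the outer bound. Sections~\ref{Sirc} and~\ref{Sbc} contain the separation theorems, and Section~\ref{Sconc} concludes.

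\section{Network Model and a Key Lemma}\label{Smodel}

\subsection{Network Model}

There are $J$ encoders, any finite number of relays, and $K$ destinations. Encoder $i$ has $M_i$ antennas and observes the component $U_i$ of an i.i.d.\ finite-alphabet source $(U_1,\dots,U_J)$ of positive entropy. The components may overlap, which covers non-causal cooperation. Destination $k$ wants $V_k$, a function of $(U_1,\dots,U_J)$.

The encoders and relays have $M$ antennas in total, each with average power at most $P$. Their joint input at time $t$ is $X_t\in\CC^M$. Destination $k$ has $N_k$ antennas and receives
\begin{align}\label{channel}
\Hm_{k,t}X_t+\mathsf{Z}_{k,t},\qquad (\Hm_{k,t})_{rm}=g_{k,t,rm}\,e^{\ii\theta_{k,t,rm}},
\end{align}
where the noise is i.i.d.\ $\mathcal{CN}(0,I)$. The gains are deterministic and known to all nodes. They lie in an interval $[g_-,g_+]\subset(0,\infty)$ that does not depend on $P$. The destinations know the phases, and the other nodes know only their law. We assume that, for a constant $D_0$ and all $k,n,P$,
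\begin{align}\label{phaseentropy}
h(\theta_k^n)\ge-D_0n,
\end{align}
where $\theta_k^n$ collects the phases at destination $k$ in $n$ channel uses. The {\em standard ergodic model} is the special case of time-invariant gains and independent uniform phases.

Encoders and relays may also hear one another, over Gaussian links with bounded gains and unit noise. They may use the signals and phases of these {\em internal links} causally. Destinations do not transmit. The source, the randomness of the internal links, the destination phases and the destination noises are mutually independent.

\begin{definition}
A rate of $R$ source symbols per channel use is {\em achievable} if there are codes of length $n\to\infty$ with which each destination $k$ recovers $\lfloor nR\rfloor$ symbols of $V_k$ with vanishing block error probability. The supremum of the achievable rates is $R^*(P)$.
\end{definition}

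\subsection{Notation}

Logarithms are binary. Fix $0<\epsilon\le1$ and put
\[
T=\lceil\epsilon^{-3}\rceil,\qquad L=T\ell,
\]
where $\ell\ge2$ is an integer that will tend to infinity. For $z\in\CC^d$ and any integer $a$, let
\[
[z]_a=\lfloor2^{a\ell}z\rfloor,
\]
with the floor applied to all real and imaginary parts. We call this $z$ at {\em level} $a$. The step from level $b$ to level $b+1$ is {\em window} $b$. The value $[z]_{b+1}$ determines $[z]_b$, and has at most $2^{2d\ell}$ possibilities given $[z]_b$.

The letter $C$ denotes constants that depend only on the numbers of antennas and destinations. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on $g_\pm$, $D_0$ and $\epsilon$, and in Section~\ref{Skey} the terms $O(\cdot)$ may depend on a parameter $\eta$. They are uniform in the block length and in the distributions involved. We will use the variational inequality
\begin{align}\label{DV}
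\E_{\mathsf P}f\le D(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}2^f .
\end{align}

\subsection{Key Lemma}

Consider one channel use at one destination with $N$ antennas. Write $\Hm(\theta)$ for its channel matrix, and put
\[
\kappa=1\ \text{ if }N=1,\qquad\kappa=0\ \text{ if }N\ge2 .
\]
The lemma says that the output can fall short of full entropy only if, at some level, the input has used fewer than $2N+\kappa$ real dimensions.

\begin{lemma}\label{Lkey}
Let $X\in\CC^M$ take finitely many values, with $[X]_\gamma$ constant for some $\gamma\in\{0,\dots,T\}$. Let $\theta$ be jointly distributed with $X$, with
\begin{align}\label{Ddef}
D:=NM\log2\pi-h(\theta|X)<\infty,
\end{align}
and let $Y=\Hm(\theta)X$. There is a random level $a=a(X,\theta)\in\{\gamma,\dots,T\}$ such that
\[
2N\ell(T-\gamma)-H([Y]_T|\theta)\le(2N+\kappa)\ell\,\E(a-\gamma)-H([X]_a|a)+C\epsilon L+(1+D)\,o(L).
\]
\end{lemma}

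The phases are allowed to depend on $X$. This is what will let us apply the lemma to a whole block, one channel use at a time.

\section{Proof of the Key Lemma}\label{Skey}

We quantize the output together with its derivatives in the phases, each derivative more coarsely than the previous one. A small change of the phases adds a random multiple of the next digits of each derivative to the next digits of the output. Lemma~\ref{Lflat} shows that these groups of digits are usually almost independent. Lemma~\ref{Lgrowth} shows that the addition then increases the entropy of the output, unless that entropy is already full or the derivative has little entropy. An increase is impossible, because the new phases have the same law as the old.

\subsection{Entropy Growth}

Put $w=M+1$ and $\delta=2^{-w\ell}$.

\begin{lemma}\label{Lgrowth}
Let $A,B,\beta$ be complex random variables of modulus $O(1)$, with $A$ and $B$ finite-valued. Suppose that $A$ lies in a translate of $\delta\mathbb Z[\ii]$, and that each disc of radius $2^{-M\ell}$ contains $O(2^{(2-\epsilon)\ell})$ of its values. Let either $k=0$ and $\beta\in\CC$, or $k=1$ and $\beta\in\ii\mathbb R$, with differential entropy taken in that space. Then, for integers $1\le b\le M$,
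\[
H([A+\beta B]_w|\beta)\ge H(A)+\frac{\epsilon}{2b}\big(H([B]_b)-kb\ell\big)-2I(A;B)+2h(\beta|A,B)-O(\log\ell).
\]
\end{lemma}

\begin{IEEEproof}
Define
\[
x=\min\{\lfloor-\log p(A)\rfloor,2w\ell\},\qquad y=\min\{\lfloor-\log p([B]_b)\rfloor,2b\ell\}.
\]
Since $A$ and $[B]_b$ have $O(2^{2w\ell})$ and $O(2^{2b\ell})$ values, $\E x\ge H(A)-O(1)$ and $\E y\ge H([B]_b)-O(1)$. Also $H(x)+H(y)=O(\log\ell)$.

Fix $(x,y)$. Let $\mu$ be the law of $A$ given $x$, and $\nu$ the law of $B$ given $y$. Each atom of $\mu$ has mass at most $\alpha=2^{-x}/p(x)$. Each square of level $b$ has $\nu$-mass at most $\alpha'=2^{-y}/p(y)$. Under a reference law $\mathsf Q$, let $A\sim\mu$ and $B\sim\nu$, let $\beta$ be standard Gaussian in $\CC\cong\mathbb R^2$ or in $\ii\mathbb R$, and let the three be independent.

Put $S=[A+\beta B]_w$ and $\chi=\E_{\mathsf Q}\mathsf Q(S|\beta)$. Thus $\chi$ is the probability that two independent pairs $(A,B)$ and $(A',B')$ give the same $S$ for a common $\beta$. Bounding the indicator of this event by a Gaussian of width $\delta$ gives
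\[
\chi\le O(\delta^2)\int_{\mathbb R^2}|\hat\mu(\xi)|^2\,\psi(\xi)\,e^{-\delta^2|\xi|^2/2}d\xi,
\]
where $\psi(\xi)=\E e^{-|\xi|^2|B-B'|^2/2}$ if $k=0$, and $\psi(\xi)=\E e^{-\langle\xi,\ii(B-B')\rangle^2/2}$ if $k=1$.

Always $0\le\psi\le1$. A disc of radius $2^{-b\ell}$ meets $O(1)$ squares of level $b$, and a bounded strip of that width meets $O(2^{b\ell})$. Hence $\psi(\xi)=O(2^{kb\ell}\alpha')$ for $|\xi|\ge2^{M\ell}$. Moreover, for every $v>0$,
\[
\int|\hat\mu(\xi)|^2e^{-|\xi|^2/2v^2}d\xi=2\pi v^2\,\E e^{-v^2|A-A'|^2/2}\le O(v^2)\sup_z\mu\{|A-z|\le1/v\}.
\]
Use this with $v=2^{M\ell}$ on $|\xi|<2^{M\ell}$, and with $v=1/\delta$ elsewhere. We obtain
\[
\chi\le O(\alpha)\big(2^{-\epsilon\ell}+\min\{1,2^{kb\ell}\alpha'\}\big).
\]
Since $y\le2b\ell$, we have $\min\{\epsilon\ell,(y-kb\ell)^+\}\ge\frac{\epsilon}{2b}(y-kb\ell)$. Therefore
\[
-\log\chi\ge x+\frac{\epsilon}{2b}(y-kb\ell)+\log p(x)+\log p(y)-O(1).
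\]

Let $\mathsf P$ be the true law of $(A,B,\beta)$ given $(x,y)$. Data processing and then \eqref{DV} give
\[
H_{\mathsf P}(S|\beta)\ge-\E_{\mathsf P}\log\mathsf Q(S|\beta)-D(\mathsf P\|\mathsf Q)\ge-\log\chi-2D(\mathsf P\|\mathsf Q).
\]
The average of $D(\mathsf P\|\mathsf Q)$ over $(x,y)$ is $I(A;B)-I(x;y)-h(\beta|A,B)+O(1)$. Averaging, and using $H(S|\beta)\ge H(S|\beta,x,y)$, proves the lemma.
\end{IEEEproof}

\subsection{Near Independence of Digits}

Let $Z_0,\dots,Z_s$, with $s=M-1$, be arbitrary complex random vectors of dimensions at most $C$. For $p\in\mathbb Z^{s+1}$ define
\[
G(p)=\big(\theta,[Z_0]_{p_0},\dots,[Z_s]_{p_s}\big),\qquad\Phi(p)=H([Z_0]_{p_0},\dots,[Z_s]_{p_s}|\theta).
\]
With $W_j=[Z_j]_{p_j+w}$, let
\[
\Delta(p)=\sum_jH(W_j|G(p))-H(W_0,\dots,W_s|G(p)).
\]
By subadditivity of entropy, for every $j$,
\begin{align}\label{TC}
I\big(W_j;(W_i)_{i\ne j}\,\big|\,G(p)\big)\le\Delta(p).
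\end{align}
We use levels in arithmetic progression, $p(a,\tau)=(a-j\tau)_{j=0}^s$.

\begin{lemma}\label{Lflat}
$\sum_{a=0}^T\sum_{\tau=0}^T\Delta(p(a,\tau))\le CL$.
\end{lemma}

\begin{IEEEproof}
Let $\be_j$ be the unit vectors. For an offset $q\in\mathbb Z^{s+1}$ and $i\ne j$, put
\[
E_j(q)=\sum_{a,\tau}\big[\Phi(p(a,\tau)+q+\be_j)-\Phi(p(a,\tau)+q)\big],\qquad S_{ij}(q)=E_j(q)-E_j(q+\be_i).
\]
Each term of $E_j$ lies in $[0,C\ell]$. The quantity $S_{ij}(q)=S_{ji}(q)$ is a sum of conditional mutual informations, so it is nonnegative. We show by induction on $j$ that $S_{ij}(q)\le CL$ for all $i>j$ and all $q$.

The vector $v=(i-j)_{i=0}^s$ satisfies $p(a,\tau)+v=p(a-j,\tau-1)$. Adding it only translates the range of summation, so
\[
|E_j(q+v)-E_j(q)|\le CT\ell=CL.
\]
Walk from $q$ to $q+v$ by $\|v\|_1$ unit steps, starting with $+\be_i$. No step is in coordinate $j$, because $v_j=0$. A step in a coordinate above $j$ is upward and does not increase $E_j$. The first step decreases it by $S_{ij}(q)$. A step in a coordinate $i'<j$ is downward and increases $E_j$ by some $S_{ji'}(q')$, which is at most $CL$ by the induction hypothesis. (For $j=0$ there are no such steps.) Hence $S_{ij}(q)\le CL$.

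By the chain rule, $\sum_{a,\tau}\Delta(p(a,\tau))$ is a sum of at most $C$ terms $S_{ij}(q)$.
\end{IEEEproof}

\subsection{Recovering the Input from a Thin Output}

Call $\theta$ {\em $\eta$-separated} if, for all $r\ne r'$, the $M$ angles $\theta_{rm}-\theta_{r'm}$ are pairwise at least $\eta$ apart modulo $2\pi$. For $N=1$ this is no condition. Call antenna $r$ {\em thin at window $b$} if $[Y_r]_{b+1}$ has at most $2^{(2-\epsilon)\ell}$ possible values, given $\theta$, $[Y]_b$ and the other antennas at level $b+1$.

\begin{lemma}\label{Lthin}
Let $X,\theta,Y,D$ be as in Lemma~\ref{Lkey}, with $X$ in the unit cube and $\theta$ almost surely $\eta$-separated. Suppose that some antenna is thin at each of $\Lambda$ given windows in $\{M,\dots,T-1\}$. Then one of these windows, $a+M$, satisfies
\[
H([X]_a\,|\,[Y]_a,\theta)\le\kappa a\ell+C\ell+\frac{CL}{\epsilon\Lambda}+O(D+\log\ell).
\]
\end{lemma}

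\begin{IEEEproof}
Let the thin antenna be antenna $1$, and let $h_1,\dots,h_N$ be the rows of $\Hm(\theta)$. The case $M=1$ is trivial, so let $M\ge2$.

{\em Step 1: derivatives and phase moves.} We define matrices $F_j(\theta)$, with $F_0=h_1$. For $0<\rho\le1$ and $u\in[0,1]^2$ we also define a diffeomorphism $\Psi_u$ of the torus that changes only the phases of antenna $1$.

If $N=1$, let $F_j$ be the row $(m^jh_{1m})_{m=1}^M$, and let $\Psi_u$ add $\rho u_1m+\rho^2u_2m^2$ to $\theta_{1m}$.

If $N\ge2$, put $\zeta_m=h_{2m}/h_{1m}$ and define the vector fields
\[
\partial_1=\sum_m(\mathrm{Re}\,\zeta_m)\frac{\partial}{\partial\theta_{1m}},\qquad
\partial_2=\sum_m(\mathrm{Im}\,\zeta_m)\frac{\partial}{\partial\theta_{1m}}.
\]
Let $F_j$ have the $2^j$ rows $\partial_{i_1}\cdots\partial_{i_j}h_1$. Let $\Psi_u$ be the time-one flow of $\rho(u_1\partial_1+u_2\partial_2)$. Both $h_{1m}$ and $\bar\zeta_m$ are proportional to $e^{\ii\theta_{1m}}$, and differentiation gives
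\begin{align}\label{CR}
\partial_2h_1=h_2+\ii\,\partial_1h_1,\qquad(\partial_1-\ii\partial_2)^jh_1=\ii^jj!\,(\bar\zeta_m^{\,j}h_{1m})_{m=1}^M .
\end{align}
The first identity is where the second antenna helps: modulo $h_2$, the two real moves act as one complex move.

In both cases a Vandermonde determinant, with nodes $m$ or $\bar\zeta_m$, shows that for $\eta$-separated $\theta$,
\begin{align}\label{vander}
\|x\|\le O(1)\max_{0\le j\le s}\|F_j(\theta)x\|\qquad(x\in\CC^M).
\end{align}
Take $Z_0=Y$ and $Z_j=F_j(\theta)X$ for $1\le j\le s$. By Lemma~\ref{Lflat}, one of the given windows $a+M$ has
\begin{align}\label{goodline}
\sum_{\tau=0}^T\Delta(p(a,\tau))\le CL/\Lambda .
\end{align}
Fix this $a$. In Steps 2--4, also fix $\tau$ with $w\le\tau\le a$, and write
\[
p=p(a,\tau),\quad G=G(p),\quad\Delta=\Delta(p),\quad\rho=2^{-\tau\ell}\le\delta,\quad e_j(b)=H([Z_j]_{p_j+b}|G).
\]

{\em Step 2: resampling the phases.} Draw $u$ uniformly, independently of $(X,\theta)$, and put $\vartheta=\Psi_u(\theta)$. Let $(\theta',u')$ be a conditionally independent copy of $(\theta,u)$ given $(X,\vartheta)$. Then $(X,\theta')$ has the law of $(X,\theta)$, and $\theta'=\Psi_{u'}^{-1}\Psi_u(\theta)$. Put $\sigma=u-u'\in[-1,1]^2$. The Jacobian of $\Psi_u$ is bounded above and below, so
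\begin{align}\label{sigma}
h(\sigma|X,\theta,u)=h(u|X,\vartheta)=h(u,\vartheta|X)-h(\vartheta|X)\ge-D-O(1).
\end{align}

For each value of $G$ choose a value $x_G$ of $X$ consistent with it. Define
\[
\xi_j=2^{p_j\ell}F_j(\theta)(X-x_G),\qquad\xi_j'=2^{p_j\ell}F_j(\theta')(X-x_G).
\]
Then $\xi_j=O(1)$, and $\|X-x_G\|=O(2^{-p_s\ell})$ by \eqref{vander}. Expand $F_j(\theta')$ in powers of $\rho$. The coefficient of $\rho^k$ has the form $c_{jk}F_{j+k}(\theta)$, where the matrix $c_{jk}$ is polynomial in $(u,u')$. The remainder after order $s-j$ is $O(\rho^{s-j+1})$. Since $2^{p_j\ell}\rho^k=2^{p_{j+k}\ell}$,
\begin{align}\label{shear}
\xi_j'=\xi_j+\sum_{k=1}^{s-j}c_{jk}\,\xi_{j+k}+O(\delta).
\end{align}
The coefficients that we need are
\begin{align}
N=1:&\quad c_{j1}=\ii\sigma_1,\qquad c_{j2}=\ii\sigma_2-\sigma_1^2/2,\label{c1}\\
N\ge2:&\quad c_{j1}F_{j+1}=(\sigma_1\partial_1+\sigma_2\partial_2)F_j.\label{c2}
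\end{align}

Let primes on $G,Z_j,Y_1$ denote the same quantities computed from $(X,\theta')$. By \eqref{shear}, $G'$ has $O(1)$ possible values given $(G,u,\sigma)$. Let $Y^-$ be the outputs of antennas $2,\dots,N$ at level $a+w$; they are the same for $\theta'$ as for $\theta$. Equality of the two laws now gives
\begin{align}
H([Y_1']_{a+w}\,|\,G,Y^-,u,\sigma)&\le H([Y_1]_{a+w}\,|\,G,Y^-)+O(1),\label{stat0}\\
H([Z_j']_{p_j+M}\,|\,G,u,\sigma)&\le e_j(M)+O(1).\label{statj}
\end{align}

{\em Step 3: the lowest derivatives.} We claim that
\begin{align}\label{low}
e_j(b)\le kb\ell+C\Delta/\epsilon+O(D+\log\ell)
\end{align}
in each of the following cases, the second being needed only if $s\ge2$:
\[
\begin{array}{c|ccc|c}
&j&b&k&\beta\\\hline
N=1&1&1&1&\ii\sigma_1\\
N=1&2&M&0&\ii\sigma_2-\sigma_1^2/2\\
N\ge2&1&M&0&\sigma_1+\ii\sigma_2
\end{array}
\]
In each case \eqref{sigma} gives $h(\beta|X,\theta,u)\ge-O(1+D)$. For the second case, note that $\sigma\mapsto\beta$ is at most two-to-one, with Jacobian $|\sigma_1|$. Also $\E\log(1/|\sigma_1|)=O(1+D)$ by \eqref{DV}, since $|\sigma_1|^{-1/2}$ is integrable on $[-1,1]^2$.

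Let $A$ be $\xi_0$, and let $B$ be the first coordinate of $\xi_j$, in each case with $Z_i$ replaced by its quantized value $2^{-(p_i+w)\ell}W_i$. This changes them by $O(\delta)$. Given $G$, the variable $A$ is equivalent to $[Y_1]_{a+w}$. If $N\ge2$, then \eqref{CR} shows that the second coordinate of $\xi_1$ is $\ii$ times the first, up to $O(\rho)$, because $G$ contains $[Y_2]_a$. So in all three cases
\[
c_{0j}\xi_j=\beta B+O(\delta),\qquad H([B]_b|G)\ge e_j(b)-O(1).
\]

Put $\Omega=(G,Y^-,(W_i)_{i\ne0,j},u)$ and $S=[A+\beta B]_w$. By \eqref{shear}, $S$ has $O(1)$ possible values given $\Omega$, $\sigma$ and $[Y_1']_{a+w}$. Also $S$ is a function of $(X,\Omega,\beta)$, and $I(X;\sigma|\Omega)\le D+O(1)$ by \eqref{sigma}. Thus \eqref{stat0} gives
\begin{align}\label{upper}
H(S|\Omega,\beta)\le H(S|\Omega,\sigma)+D+O(1)\le H(A|G,Y^-)+D+O(1).
\end{align}
Conditionally on $\Omega$, thinness at window $a+M$ gives the hypothesis on $A$ in Lemma~\ref{Lgrowth}. By \eqref{TC} and the independence of $u$,
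\[
H(A|\Omega)\ge H(A|G,Y^-)-\Delta,\quad H([B]_b|\Omega)\ge e_j(b)-\Delta-O(1),\quad I(A;B|\Omega)\le\Delta .
\]
That lemma therefore yields
\[
H(S|\Omega,\beta)\ge H(A|G,Y^-)+\frac{\epsilon}{2b}\big(e_j(b)-\Delta-kb\ell\big)-3\Delta-O(D+\log\ell).
\]
Comparison with \eqref{upper} proves \eqref{low}.

{\em Step 4: the higher derivatives.} We claim that, for $1\le j<s$,
\begin{align}\label{high}
e_{j+1}(M)\le2e_j(M)+\Delta+O(1+D).
\end{align}
Perform Step 2 twice, independently given $(X,\theta)$, with parameters $(u,\sigma)$ and $(\tilde u,\tilde\sigma)$. Put $d=|\sigma_1\tilde\sigma_2-\sigma_2\tilde\sigma_1|$. Condition on $G$, on these parameters, and on $(W_i)_{i\ne j+1}$. By \eqref{TC} and \eqref{sigma}, the conditional entropy of $[Z_{j+1}]_{p_{j+1}+M}$ is at least $e_{j+1}(M)-\Delta-2D-O(1)$.

On the other hand, the two versions of $[Z_j']_{p_j+M}$ have total conditional entropy at most $2e_j(M)+O(1)$, by \eqref{statj}. By \eqref{shear}, they determine both versions of $c_{j1}\xi_{j+1}$ to within $O(2^{-M\ell})$. By \eqref{c1} or \eqref{c2}, these determine $\xi_{j+1}$ to within $O(2^{-M\ell}/d)$. The remaining entropy is at most $C\,\E\log(1+1/d)+O(1)$. This is $O(1+D)$ by \eqref{DV} and \eqref{sigma}, since $d^{-1/2}$ is integrable on $[-1,1]^4$. This proves \eqref{high}.

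{\em Step 5: summation.} Replacing $\tau$ by $\tau-1$ raises level $p_j$ by $j$. For $w\le\tau\le a$, inequalities \eqref{low} and \eqref{high} give
\[
\Phi(p(a,\tau-1))-\Phi(p(a,\tau))\le\sum_{j=1}^se_j(j)\le\kappa\ell+\frac{C}{\epsilon}\Delta(p(a,\tau))+O(D+\log\ell).
\]
For $1\le\tau<w$, the left side is at most $C\ell$. At the two ends we have
\[
\Phi(p(a,a))\le H([Y]_a|\theta)+O(1),\qquad\Phi(p(a,0))\ge H([X]_a,[Y]_a|\theta)-O(1).
\]
The first holds because a bounded vector has $O(1)$ values at a nonpositive level. The second follows from \eqref{vander}. Sum over $1\le\tau\le a$ and use \eqref{goodline}.
\end{IEEEproof}

\subsection{Completion of the Proof of Lemma~\ref{Lkey}}

Translate and rescale the cube $[X]_\gamma$ to the unit cube. This changes the output entropy by $O(1)$. So we may take $\gamma=0$, with the output quantized at level $T'=T-\gamma$ instead of $T$.

For an outcome $(X,\theta)$, an antenna $r$ and $0\le b<T'$, {\em mark} the pair $(r,b)$ if
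\[
p\big([Y_r]_{b+1}\,\big|\,\theta,[Y]_b,[Y_1]_{b+1},\dots,[Y_{r-1}]_{b+1}\big)\ge2^{-(2-\epsilon)\ell}.
\]
Call a window marked if it occurs in a marked pair. Let the {\em type} $\mathcal T$ record the marked pairs and whether $\theta$ is $\eta$-separated. Then $H(\mathcal T)\le NT+1=O(1)$. Conditioning on $\mathcal T$ increases $D$, on average, by at most this amount. Under the law conditioned on a type in which $(r,b)$ is marked, antenna $r$ is thin at window $b$.

Put $\Lambda=\lceil\epsilon^{-2}\rceil$. If the type is not separated, or has fewer than $N\Lambda$ marked windows $b\ge M$, set $a=0$. Otherwise, at least $\Lambda$ of its last $N\Lambda$ marked windows are marked for the same antenna. Apply Lemma~\ref{Lthin} to these windows and the conditional law, and let $a$ be the level it provides. Since $I(X;\theta|\mathcal T)\le D+O(1)$, averaging over types gives
\begin{align}\label{fin1}
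H([X]_a|a)\le H([Y]_a|\theta,\mathcal T)+\kappa\ell\,\E a+C\epsilon L+O(D+\log\ell).
\end{align}

For separated $\theta$, at most $N\Lambda+M$ windows $b\ge a$ are marked. Hence, outcome by outcome,
\[
-\log p([Y]_{T'}|\theta)\ge-\log p([Y]_a|\theta)+N(2-\epsilon)\ell\,(T'-a-N\Lambda-M),
\]
where the probabilities refer to the law before conditioning on $\mathcal T$. For other $\theta$, the same holds without the last term. Given $\mathcal T$ the level $a$ is fixed, so Gibbs' inequality shows that $\E[-\log p([Y]_a|\theta)]\ge H([Y]_a|\theta,\mathcal T)$. Since $\Lambda\ell\le2\epsilon L$, we obtain
\begin{align}\label{fin2}
H([Y]_{T'}|\theta)\ge H([Y]_a|\theta,\mathcal T)+2N\ell(T'-\E a)-C\epsilon L-2NL\Pr\{\theta\text{ not separated}\}.
\end{align}
By \eqref{DV}, the last probability is at most $(D+1)/\log(1/\pi_\eta)$. Here $\pi_\eta$ is its value for uniform phases, and $\pi_\eta\to0$ as $\eta\to0$. Combine \eqref{fin1} and \eqref{fin2}, and let $\eta\to0$ sufficiently slowly as $\ell\to\infty$. The constant $C$ does not depend on $\eta$, so the lemma follows. \hfill$\blacksquare$

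\section{A General Outer Bound}\label{Souter}

\begin{theorem}\label{T1}
{\em Reliable communication over a phase-incoherent network}: Consider any network of Section~\ref{Smodel}, with phases satisfying \eqref{phaseentropy}. Put
\[
c_k=\begin{cases}\min\{M,N_k\},&N_k\ge2,\\ \min\{M,3/2\},&N_k=1,\end{cases}
\]
and number the destinations so that $c_1\le\dots\le c_K$. Then, as $P\to\infty$,
\begin{align}\label{outer}
R^*(P)\sum_{k=1}^K\frac{H(V_k|V_1,\dots,V_{k-1})}{c_k}\le(1+o(1))\log P .
\end{align}
The statement becomes false if $3/2$ is replaced by any smaller constant, even in the standard ergodic model.
\end{theorem}

\subsection{Converse}

A {\em profile} is a random vector $a\in\{0,\dots,T\}^n$. Write $|a|=\sum_ta_t$ and $[X]_a=([X_t]_{a_t})_{t=1}^n$. A profile has entropy at most $n\log(T+1)=O(n)$. We first extend the key lemma to a block, for one destination.

\begin{lemma}\label{Lblock}
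Let $X=(X_1,\dots,X_n)$ and $S$ be finite-valued and jointly independent of $\theta^n$, which satisfies \eqref{phaseentropy}. Suppose that $S$ determines a profile $\gamma$ and $[X]_\gamma$. Put $\bar Y_t=[\Hm_tX_t]_T$. There is a profile $a\ge\gamma$ such that
\[
2N\ell\,\E(nT-|\gamma|)-H(\bar Y^n|S,\theta^n)\le(2N+\kappa)\ell\,\E(|a|-|\gamma|)-H([X]_a|S)+n\big(C\epsilon L+o(L)\big).
\]
\end{lemma}

\begin{IEEEproof}
We choose $a_n,a_{n-1},\dots,a_1$ in this order. Suppose that $a_i$ is defined for $i>t$, and put
\[
A_t=\big(\bar Y^{t-1},(a_i,[X_i]_{a_i})_{i>t}\big),\qquad S_t=(S,\theta^{t-1},A_t).
\]
Let $a_t$ be the level given by Lemma~\ref{Lkey} for the conditional law of $(X_t,\theta_t)$ given $S_t$. The average value of \eqref{Ddef} in this application is $D_t=NM\log2\pi-h(\theta_t|X_t,S_t)$. The pair $(X_t,S_t)$ is a function of $(\theta^{t-1},X,S,a)$. Hence
\begin{align}\label{sumD}
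\sum_tD_t\le nNM\log2\pi-h(\theta^n|X,S,a)\le n(NM\log2\pi+D_0)+H(a)=O(n).
\end{align}

Define $\Gamma_t=H\big(\bar Y^t,(a_i,[X_i]_{a_i})_{i>t}\,\big|\,S,\theta^t\big)$. Then $\Gamma_n=H(\bar Y^n|S,\theta^n)$ and $\Gamma_0\ge H([X]_a|S)$. The chain rule gives
\[
\Gamma_t-\Gamma_{t-1}=H(\bar Y_t|S_t,\theta_t)-H(a_t,[X_t]_{a_t}|S_t)-I(\theta_t;A_t|S,\theta^{t-1}).
\]
The mutual information is at most $D_t$, and $H(a_t)=O(1)$. Bound the remaining difference by Lemma~\ref{Lkey}, sum over $t$, and use \eqref{sumD}.
\end{IEEEproof}

We now prove \eqref{outer}. Take $\ell=\lceil(\frac12\log P+\log\log P)/T\rceil$, so that $2L=(1+o(1))\log P$. Consider a reliable sequence of codes of rate $R$, and write $\mathbf V_k$ for the block wanted by destination $k$.

{\em Removing the noise.} By Markov's inequality, we can fix the internal phases and noises, and any private randomness, so that the error probability and the total power are at most three times their averages. The input is then a function of the source.

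Let $E_t$ indicate the event $\|X_t\|>2^L$, and let $q_t$ be its probability. The time average of $q_t$ is $\bar q=O(1/\log^2P)$. If $E_t=0$, let $\bar X_t$ be $2^{-L}$ times $X_t$ rounded to Gaussian integers. If $E_t=1$, let $\bar X_t=0$. Put $\bar Y_{k,t}=[\Hm_{k,t}\bar X_t]_T$.

The difference between \eqref{channel} and $\bar Y_{k,t}$ has second moment $O(1)$ given $E_t=0$, and $O(1+\E\|X_t\|^2/q_t)$ given $E_t=1$. By the Gaussian maximum entropy bound and concavity, the noisy outputs add at most
\[
H(E^n)+O(n)+nN_k\,\bar q\log\big(1+O(P)/\bar q\big)=O(n)
\]
bits of information about the source to $(\bar Y_k^n,\theta_k^n)$. By Fano's inequality, for large $n$,
\begin{align}\label{fano}
H(\mathbf V_k|\bar Y_k^n,\theta_k^n)=O(n).
\end{align}

{\em Choosing nested profiles.} Put $\lambda_k=2N_k+\kappa_k$ and $\mu=\sqrt\epsilon$. For a profile $\gamma$, let $f(\gamma)=H([\bar X]_\gamma|\gamma)$. Start from $\gamma^0=0$, for which $f(\gamma^0)=O(n)$. Let $\gamma^k$ minimize
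\[
f(\gamma)-(\lambda_k+\mu)\ell\,\E|\gamma|
\]
over all conditional laws of a profile $\gamma\ge\gamma^{k-1}$ given $(\bar X,\gamma^{k-1})$. The minimum exists by compactness. We generate $\gamma^k$ with fresh randomness, so the source and all these profiles are jointly independent of the phases.

Put $Q_k=(\gamma^k,[\bar X]_{\gamma^k})$ and $x_k=\ell\,\E(|\gamma^k|-|\gamma^{k-1}|)$. Then $\sum_kx_k\le nL$. Compare $\gamma^k$ with the competitor $\gamma^{k-1}$, and recall that one window of one input vector holds at most $2M\ell$ bits. This gives
\begin{align}\label{cost}
f(\gamma^k)-f(\gamma^{k-1})\le\min\{\lambda_k+\mu,2M\}\,x_k+O(n)\le(2c_k+\mu)x_k+O(n).
\end{align}

{\em The variable $Q_k$ almost determines $\mathbf V_k$.} Let $z=H(\mathbf V_k|Q_k)$, and let $\mathcal E$ denote any term of the form $n(C\epsilon L+o(L))$. By \eqref{fano},
\[
z\le H(\bar Y_k^n|Q_k,\theta_k^n)-H(\bar Y_k^n|Q_k,\mathbf V_k,\theta_k^n)+O(n).
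\]
The first term is at most $2N_k\ell\,\E(nT-|\gamma^k|)+O(n)$, by counting. Apply Lemma~\ref{Lblock} to $\bar X$ with $S=(Q_k,\mathbf V_k)$. For the resulting profile $a$, put $y=\ell\,\E(|a|-|\gamma^k|)$. Then
\begin{align}\label{z1}
z\le\lambda_ky-H([\bar X]_a|Q_k,\mathbf V_k)+\mathcal E .
\end{align}
The conditional law of $a$ is also a competitor in the minimization. Therefore
\begin{align}\label{z2}
H([\bar X]_a|Q_k,\mathbf V_k)\ge f(a)-f(\gamma^k)-z-O(n)\ge(\lambda_k+\mu)y-z-O(n).
\end{align}
Substituting \eqref{z2} into \eqref{z1} gives $\mu y\le\mathcal E$. Then \eqref{z1} gives $z\le\mathcal E/\mu$.

{\em Conclusion of the converse.} The profiles are nested, so $H(Q_1,\dots,Q_k)\le f(\gamma^k)+O(n)$. With \eqref{cost},
\[
H(\mathbf V_1,\dots,\mathbf V_k)\le\sum_{j\le k}(2c_j+\mu)x_j+\mathcal E/\mu .
\]
Multiply by $1/c_k-1/c_{k+1}\ge0$, where $1/c_{K+1}=0$, and sum over $k$. Since $c_j\ge1$,
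\[
\sum_k\frac{H(\mathbf V_k|\mathbf V_1,\dots,\mathbf V_{k-1})}{c_k}\le(2+\mu)nL+\mathcal E/\mu\le n\big(1+C\sqrt\epsilon+o(1)\big)\log P .
\]
Divide by $n$. Letting $n\to\infty$, then $P\to\infty$, then $\epsilon\to0$, proves \eqref{outer}.

\subsection{Achievability of the Constant $3/2$}

The following scheme uses improper signaling, as in \cite{CJW}, together with a common stream decoded across slots, as in \cite{TJSP}.

Take the standard ergodic model with $K\ge2$ single-antenna destinations and one encoder with $K+1$ antennas. The gain from antenna $k$ to destination $k$ is $2$, and all other gains are $1$. Divide time into frames of $K$ slots. In slot $k$, antenna $k$ sends $\bar s_k$ and antenna $K+1$ sends $s_k+v_k$. Here $s_k$ is a complex symbol for destination $k$, and $v_k$ is a real symbol of a common codeword. Each has power $P/4$.

Let $\theta,\theta'$ be the phases of the two active antennas at a given destination. If that destination is not $k$, then $s_k$ contributes
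\[
e^{\ii\theta}\bar s_k+e^{\ii\theta'}s_k\in e^{\ii(\theta+\theta')/2}\,\mathbb R .
\]
Projecting onto the orthogonal line leaves $v_k\sin\frac{\theta'-\theta}{2}$ plus real Gaussian noise. The logarithm of $|\sin|$ is integrable. Every destination can therefore decode a common message of rate $\frac{K-1}{2K}\log P-O(1)$ per channel use.

Destination $k$ then subtracts $v_k$ in its own slot. It is left with $2e^{\ii\theta}\bar s_k+e^{\ii\theta'}s_k$ plus noise. This real-linear map of $s_k$ has singular values $3$ and $1$, so it supports rate $\frac1K\log P-O(1)$ per channel use.

Let the $V_k$ be independent with equal entropies, and share the common message equally. Then
\[
R^*(P)\,H(V_1,\dots,V_K)\ge\Big(\frac32-\frac1{2K}\Big)\log P-O(1).
\]
Letting $K\to\infty$ completes the proof of Theorem~\ref{T1}. \hfill$\blacksquare$

\section{Interference Relay Networks}\label{Sirc}

Suppose now that each $V_k$ is a subset of the source components, and that every component is wanted by at least one destination. This includes the interference and interference relay channels of \cite{SAM}, with any number of users and relays. For $\mathcal S\subseteq\{1,\dots,J\}$, write $U_{\mathcal S}=(U_i)_{i\in\mathcal S}$ and $M_{\mathcal S}=\sum_{i\in\mathcal S}M_i$.

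\begin{theorem}\label{T2}
{\em Reliable communication over an interference relay network}: Consider the standard ergodic model, with arbitrary positive gains to the destinations and $N$ antennas at each destination. If $N\ge2$, then
\begin{align}\label{sep}
\lim_{P\to\infty}\frac{R^*(P)}{\log P}=\min_{\mathcal S\ne\emptyset}\frac{\min\{M_{\mathcal S},N\}}{H(U_{\mathcal S}|U_{\mathcal S^c})},
\end{align}
where a zero denominator gives $+\infty$. The limit is attained by separate source and channel coding with the relays silent. If $N=1$, the same scheme attains the right side of \eqref{sep}, and $\limsup R^*(P)/\log P$ is at most $3/2$ times that value.
\end{theorem}

\subsection{Converse}

For $N\ge2$, Theorem~\ref{T1} gives
\[
R^*(P)\,H(U_{\mathcal S}|U_{\mathcal S^c})\le R^*(P)\,H(U_1,\dots,U_J)\le(N+o(1))\log P .
\]
Next, merge all nodes other than the encoders in $\mathcal S$, and give them $U_{\mathcal S^c}$ and all phases. Together they recover $U_{\mathcal S}$ through a Gaussian channel with $M_{\mathcal S}$ inputs and bounded gains. The cut-set bound \cite{EK} gives
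\[
R^*(P)\,H(U_{\mathcal S}|U_{\mathcal S^c})\le M_{\mathcal S}\log P+O(1).
\]
These two bounds prove the converse part of \eqref{sep}. For $N=1$, the right side of \eqref{sep} is $1/H(U_1,\dots,U_J)$, and the claim follows directly from Theorem~\ref{T1}.

\subsection{Achievability}

{\em Source Coding}: Slepian--Wolf coding \cite{SW,EK} represents the source by indices of rates $R_i$ bits per channel use, provided that $\sum_{i\in\mathcal S}R_i>R\,H(U_{\mathcal S}|U_{\mathcal S^c})$ for all nonempty $\mathcal S$.

{\em Channel Coding}: The encoders use independent random Gaussian codebooks, and each destination decodes all indices. The error probability, averaged over the codebooks, is the same for every tuple of indices. It vanishes if
\[
\sum_{i\in\mathcal S}R_i<\E\log\det\big(I+P\,\Hm_{k,\mathcal S}\Hm_{k,\mathcal S}^*\big)\quad\text{for all $k$ and nonempty }\mathcal S,
\]
where $\Hm_{k,\mathcal S}$ consists of the columns belonging to $\mathcal S$. A maximal minor of this matrix is a nonzero trigonometric polynomial, so the logarithm of its modulus is integrable. The right side is therefore at least $\min\{M_{\mathcal S},N\}\log P-O(1)$.

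It remains to find rates that meet both sets of constraints. Let $r$ be the right side of \eqref{sep}. The function $rH(U_{\mathcal S}|U_{\mathcal S^c})$ is supermodular in $\mathcal S$, and it lies below the submodular function $\min\{M_{\mathcal S},N\}$. Both vanish on the empty set. Frank's sandwich theorem \cite{Frank} states that an additive set function $\sum_{i\in\mathcal S}d_i$ then lies between them. For any $0<\alpha<1/2$ and large $P$, the choice
\[
R_i=(1-\alpha)d_i\log P+1,\qquad R=(1-2\alpha)r\log P
\]
satisfies all the constraints. \hfill$\blacksquare$

\begin{remark}
The example in Section~\ref{Souter} shows that, for $N=1$, the factor $3/2$ is sharp as a comparison with this scheme, in which every destination decodes everything. We do not claim that it is sharp as a comparison with the best separate scheme.
\end{remark}

\section{Broadcast Networks}\label{Sbc}

\begin{theorem}\label{T3}
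{\em Reliable communication over a broadcast network}: Consider the standard ergodic model with arbitrary positive gains. Let one encoder observe the whole source and control all $M$ antennas, and let $2\le N_1\le\dots\le N_K$. Then
\[
\lim_{P\to\infty}\frac{\log P}{R^*(P)}=\sum_{k=1}^K\frac{H(V_k|V_1,\dots,V_{k-1})}{\min\{M,N_k\}},
\]
and the limit is attained by separate source and channel coding. In particular, the DoF region for independent messages is
\[
\Big\{d\ge0:\ \sum_{k=1}^K\frac{d_k}{\min\{M,N_k\}}\le1\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
{\em Converse}: This is Theorem~\ref{T1}.

{\em Achievability}: Compress $V_k$ given $V_1,\dots,V_{k-1}$, at a rate just above $H(V_k|V_1,\dots,V_{k-1})$. Send the $k$th index, in its own time interval, as a common message to destinations $k,\dots,K$. By the determinant estimate of Section~\ref{Sirc}, all of them can decode it at rate $\min\{M,N_k\}\log P-O(1)$. Destination $k$ recovers $V_1,\dots,V_k$ in turn. Adding the lengths of the intervals gives the limit. Taking independent $V_k$ gives the DoF region.
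\end{IEEEproof}

\section{Conclusion}\label{Sconc}

In a fully connected network with i.i.d.\ uniform phases and no destination feedback, where every destination has $N\ge2$ antennas, separation is optimal to first order for all gains. Joint coding, relaying and interference alignment add nothing to the coefficient of $\log P$, although the transmitters know every gain exactly. Single-antenna destinations are a true exception. There, knowledge of the gains can raise the total number of DoF above one, and the supremum over all networks is exactly $3/2$.

\begin{remark}
The converse uses only \eqref{phaseentropy}. It therefore applies to correlated phases of finite differential entropy rate, and to known gains that vary in time within $[g_-,g_+]$. It also applies when the phases are independent and each is uniform on a known arc of fixed length, however short.
\end{remark}

Three questions are not answered here: the size of the $o(\log P)$ term, the DoF of a general single-antenna network as a function of its gains, and the non-ergodic model, in which \eqref{sumD} fails.

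\end{document}
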